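# The statistical price of strategyproof regression is two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy linear regression must give up when labels are reported by agents who want the fitted model to predict their own label. Under Gaussian noise, the worst case over feature matrices is a factor of exactly $2$ in mean squared error, in every dimension. The upper bound is attained by least absolute deviations with independent Rayleigh weights. This mechanism is group strategyproof for every draw of the weights. We prove that its covariance is *exactly twice* that of ordinary least squares on every feature matrix with no point of leverage one, and at most twice otherwise. Conversely, no strategyproof mechanism, deterministic or randomized, can guarantee a smaller factor. We also show that unweighted least absolute deviations can lose a factor of order $\ln d$ with $d$ parameters, and we extend the upper bound to random features and Gaussian priors.

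## 1 Introduction

In the Gaussian linear model with $n$ observations, $d$ parameters and noise variance $\sigma^2$, ordinary least squares (OLS) has total prediction error $d\sigma^2$. This holds for every full-rank feature matrix, and no estimator does better in the worst case.

However, this guarantee assumes that labels are reported faithfully. When each label comes from an agent who cares about the prediction at her own point, OLS rewards exaggeration. This has motivated the study of *strategyproof* regression, in which no agent gains by lying [PP04, DFP10, CPPS18].

Chen, Podimata, Procaccia and Shah [CPPS18] asked how efficient such mechanisms can be, both on worst-case labels and on data drawn from a statistical model. The worst-case question was recently settled by Huang, Pan, Mitzenmacher, Tambe and Chen [HPM+26]: the optimal approximation ratio for the residual sum of squares is $d+1$. But this leaves estimation open. In the Gaussian model, that ratio only bounds the prediction error by order $d(n-d+1)\sigma^2$, which does not even imply consistency.

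We settle the statistical question for the Gaussian linear model. The answer depends on neither $n$ nor $d$.

**Contributions.** First, we give a group strategyproof mechanism whose error is at most twice that of OLS on every feature matrix. It solves one linear program with random weights, and has no tuning parameter. Its covariance, the law of its objective value, and the law of the set of points that it interpolates all have closed forms.

Second, we prove that the factor $2$ is optimal for all $n>d\ge1$. This holds even for randomized mechanisms that are only truthful in expectation for the squared cost.

Third, we clarify the role of the weights. With unit weights, the factor can grow like $\ln d$. When all leverages are very small, no strategyproof mechanism beats the classical factor $\pi/2$ by more than a vanishing amount.

**Literature review.** Strategyproof line fitting was studied by [PP04]. Least absolute deviations (LAD) was proved group strategyproof by [DFP10], and [CPPS18] extended this to weighted losses. Besides the ratio $d+1$, [HPM+26] give the optimal worst-case ratios under truthfulness in expectation, for squared and for absolute individual costs. Closest to our question is [CPS16], which studies the mean squared error of truthful estimators of a univariate mean.

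The sharp statistical guarantees known for LAD are asymptotic. For fixed $d$ and vanishing leverages, its limiting covariance is $\pi/2$ times that of OLS [BK78, Pol91]. For Gaussian features with $d/n$ fixed, its error is described by a system of scalar equations [EBB+13, TAH18]. Neither theory covers arbitrary features.

Several of our ingredients are classical. Random weights are used to resample LAD [JYW01]. Decomposing the law of LAD according to the interpolated points goes back to [KB78]. We differentiate Gaussian integrals in a correlation parameter, following Plackett and Price [Pla54, Pri58]. In dimensions two and three, the first identity of Lemma 3 can also be derived from formulas for Gaussian absolute moments [Nab52]. To our knowledge, the general identities and their consequences for regression are new.

**Structure.** Section 2 defines the model. Section 3 states the main theorems and explains why they hold. Section 4 discusses unit weights, Section 5 gives two extensions, and Section 6 concludes. The remaining proofs are in the appendix.

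## 2 Setting

There are $n$ agents. Agent $i$ has a public feature vector $x_i\in\mathbb R^d$ and a private label $y_i\in\mathbb R$. The matrix $X\in\mathbb R^{n\times d}$ with rows $x_i^\top$ has rank $d$, and is otherwise arbitrary. The labels are
$$y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),$$
with $\sigma>0$ and $\beta\in\mathbb R^d$ unknown.

Let $V$ be the column space of $X$, let $P$ be the orthogonal projection on $V$, and let $Q\triangleq I_n-P$. The *leverage* of agent $i$ is $\ell_i\triangleq P_{ii}\in[0,1]$. For a set $S\subseteq[n]$, the submatrix of $X$ with rows in $S$ is written $X_S$.

A *mechanism* is a measurable map $M$ from reported labels, and possibly an independent random seed $\omega$, to $\mathbb R^d$. It may depend on $X$ and $\sigma$. Its risk is
$$\mathrm{Risk}(M)\triangleq\sup_{\beta\in\mathbb R^d}\ \frac1{\sigma^2}\,\mathbb E\,\|XM(y,\omega)-X\beta\|_2^2 .$$
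Without incentive constraints, the smallest risk is $d$, and OLS attains it.

### 2.1 Strategic labels

As in [CPPS18], agent $i$ has a single-peaked preference over her prediction $x_i^\top M$, with peak at $y_i$. There are no payments.

**Definition 1.** A deterministic mechanism is *strategyproof* if, for all such preferences and all reports of the other agents, no agent strictly gains by misreporting. It is *group strategyproof* if no coalition can misreport so that one member strictly gains and none loses. A randomized mechanism has either property *universally* if it has it for every seed.

Our main lower bound needs only a weaker property.

**Definition 2.** A mechanism is *truthful for the squared cost* if, for all $y\in\mathbb R^n$, $i\in[n]$ and $\delta\in\mathbb R$,
$$\mathbb E_\omega\big(x_i^\top M(y,\omega)-y_i\big)^2\le\mathbb E_\omega\big(x_i^\top M(y+\delta e_i,\omega)-y_i\big)^2 .$$

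Every deterministic or universally strategyproof mechanism satisfies Definition 2.

### 2.2 Aligning incentives with weighted absolute deviations

For weights $w\in(0,\infty)^n$, let $\mathrm{LAD}_w(y)$ be the minimizer of
$$b\mapsto\sum_{i\in[n]}w_i\,|y_i-x_i^\top b|,$$
with ties broken by minimizing $\|b\|_2^2$.

**Proposition 1** ([CPPS18], Theorem 1). *For every $w\in(0,\infty)^n$, the mechanism $\mathrm{LAD}_w$ is group strategyproof.*

It remains to choose the weights.

**Definition 3.** The *Rayleigh mechanism* draws $w_1,\dots,w_n$ independently of each other and of the reports, with $\mathbb P[w_i>t]=e^{-t^2/2}$ for $t\ge0$. It returns $\hat\beta\triangleq\mathrm{LAD}_w(y)$.

By Proposition 1, it is universally group strategyproof.

## 3 Main result

The Rayleigh mechanism doubles the covariance of OLS, and no strategyproof mechanism offers a better guarantee on all feature matrices.

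**Theorem 1.** *For every $X$ of rank $d$, every $\beta$ and every $\sigma$, the Rayleigh mechanism satisfies*
$$\mathbb E[\hat\beta]=\beta\qquad\text{and}\qquad\mathrm{Cov}(\hat\beta)\preceq2\sigma^2(X^\top X)^{-1},$$
*with equality if $\ell_i<1$ for all $i$. In particular, its risk is at most $2d$. Moreover, there is a fixed $w$, depending only on $X$, such that the deterministic mechanism $\mathrm{LAD}_w$ has risk at most $2d$.*

**Theorem 2.** *For all $n>d\ge1$, there is a matrix $X\in\mathbb R^{n\times d}$ of rank $d$ on which every mechanism that is truthful for the squared cost has risk at least $2d$.*

Thus, for all $n>d\geq 1$,
$$\sup_X\ \inf_M\ \frac{\mathrm{Risk}(M)}{\mathrm{Risk}(\mathrm{OLS})}=2 .$$
The infimum may range over deterministic group strategyproof mechanisms, over all mechanisms that are truthful for the squared cost, or over any class in between.

Theorem 1 comes from the following exact laws.

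**Proposition 2.** *Let $n>d$. For the Rayleigh mechanism, define the residual $r\triangleq(y-X\hat\beta)/\sigma$ and the interpolated set $S\triangleq\{i:r_i=0\}$. Then:*

1. *$\mathbb P[S=S_0]=\det(X_{S_0})^2/\det(X^\top X)$ for every set $S_0$ of $d$ agents.*
2. *$\sum_iw_i|r_i|$ has the law $\mathrm{Gamma}(n-d,1)$ and is independent of $S$.*
3. *$\mathbb E[rr^\top]$ is diagonal, with $\mathbb E[r_i^2]=1$ if $\ell_i<1$ and $\mathbb E[r_i^2]=0$ otherwise.*

### 3.1 Four remarks on the main theorems

**No condition on the features.** Theorem 1 allows any leverages, any conditioning and any ratio $d/n\le1$. Since it compares covariance matrices, it also bounds the error at every test point.

**The weights can be public.** Truthful reporting remains optimal after the weights are revealed. The incentive guarantee also holds for arbitrary labels. Gaussian noise is only used to compute the error.

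**Volume sampling.** The law of $S$ is known as volume sampling. Drawing such a set independently of the labels and interpolating it is also strategyproof. For features in general position, however, this multiplies the covariance of OLS by $n-d+1$ [DW17]. The Rayleigh mechanism couples the same law to the labels, and the factor drops to $2$.

**A check by hand.** Take $n=3$, $d=1$, $x_i=1$ and $\sigma=1$. The mechanism returns the largest label with probability $p=\mathbb P[w_1>w_2+w_3]=\frac13-\frac{\pi}{9\sqrt3}$, and likewise the smallest. The extreme and middle order statistics of three standard Gaussians have second moments $1+\frac{\sqrt3}{2\pi}$ and $1-\frac{\sqrt3}{\pi}$. The variance is thus $1+\frac{\sqrt3}{\pi}(3p-1)=\frac23$, which is twice that of the sample mean.

### 3.2 Key intuition

At the optimum of $\mathrm{LAD}_w$, agent $i$ pulls on the model with a force $u_ix_i$, where $|u_i|\le w_i$, and these forces sum to zero. An agent who is not interpolated already pulls at full strength, so exaggerating is useless. But for the same reason, nothing pulls harder when her residual becomes huge. This is the statistical danger.

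The case $n=d+1$ shows how Rayleigh weights control it. Here $V^\perp$ is spanned by a unit vector $a$. The entire residual falls on the agent who minimizes $w_i^2/a_i^2$, and it then has variance $1/a_i^2$. The variables $w_i^2/a_i^2$ are exponential with rates proportional to $a_i^2$, so agent $i$ is selected with probability $a_i^2$. The two effects cancel.

In general, the probability that the interpolated agents can sustain given forces is $\prod_{i\in S}e^{-u_i^2/2}$. This gives the force vector $u$ a Gaussian weight. Moments of the residual then become integrals against two independent Gaussian vectors $r$ and $u$, restricted to the event that their signs agree. We evaluate them by introducing an artificial correlation $\rho$ between $r$ and $u$. Each integral turns out to be a polynomial in $\rho$. At $\rho=-1$ the signs cannot agree, and the polynomial vanishes there to an order at least its degree. It is therefore determined by its leading coefficient.

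### 3.3 Proof sketch

The proof of Theorem 1 has three steps.

First, in Appendix A, linear programming duality gives the joint law of the residual, the forces and the interpolated set.

Second, in Appendix B, we evaluate the resulting Gaussian integrals by the polynomial argument above.

Third, in Appendix C, we sum over interpolated sets to get Proposition 2. The error of the mechanism is the error of OLS plus an independent linear image of the residual. By Proposition 2, the second term contributes at most as much covariance as the first.

For Theorem 2, in Appendix D, we take $V$ to be the hyperplane of vectors with zero sum. Under a nearly flat prior, we add up the incentive constraints of all agents. This forces the expected squared norm of the residual to grow like the square of the sum of the labels. The result is an average-case counterpart of the lower bound $d+1$ of [HPM+26].

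## 4 What unit weights can and cannot do

The standard strategyproof mechanism is LAD with unit weights. It does not achieve any constant factor.

**Proposition 3.** *There is a constant $c>0$ such that, for infinitely many $d$, some feature matrix with $d$ columns makes the risk of unweighted LAD at least $c\,d\ln d$, whatever the tie-breaking rule.*

On the other hand, for fixed $d$ and vanishing leverages, the asymptotic factor $\pi/2$ of unweighted LAD cannot be improved.

**Proposition 4.** *For every $X$, with $\ell\triangleq\max_i\ell_i$, every universally strategyproof mechanism has risk at least*
$$\frac\pi2\cdot\frac{d}{(1+\sqrt{d\ell})^2}.$$

Thus, when $d\ell\to0$, the Rayleigh mechanism is within a factor $4/\pi+o(1)$ of the best universally strategyproof mechanism tailored to $X$. Proposition 4 is proved in Appendix D, and Proposition 3 in Appendix E.

## 5 More general cases

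### 5.1 Random features

Suppose that the $x_i$ are i.i.d. with second moment matrix $\Sigma$, that they are independent of the noise, and that $X$ almost surely has rank $d$. Applying Theorem 1 conditionally on $X$ bounds the excess error on a fresh point:
$$\mathbb E\big[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\big]\le2\sigma^2\,\mathbb E\,\mathrm{tr}\big(\Sigma(X^\top X)^{-1}\big).$$
The right-hand side is twice the excess error of OLS, which is minimax in this setting [Mou22]. For centered Gaussian features and $n\ge d+2$, both sides equal $2\sigma^2d/(n-d-1)$.

### 5.2 Gaussian priors and overparameterized models

The factor $2$ also holds against the Bayes estimator, including when $d>n$.

**Corollary 1.** *Let $X$ have any shape and rank. Let $\beta\sim\mathcal N(0,\Lambda)$ be independent of $\xi$, with $\Lambda\succ0$ and $\sigma$ known. Some universally group strategyproof mechanism satisfies*
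$$\mathbb E\big[(\hat\beta-\beta)(\hat\beta-\beta)^\top\big]\preceq2\sigma^2(X^\top X+\sigma^2\Lambda^{-1})^{-1},$$
*which is twice the posterior covariance.*

*Proof.* Add $d$ fictitious agents with label $0$, whose features are the rows of $\sigma\Lambda^{-1/2}$, and run the Rayleigh mechanism. Fixing some reports preserves group strategyproofness. The augmented data satisfy $\tilde y=\tilde X\beta+\sigma\tilde\xi$, where $\tilde X$ has rank $d$ and $\tilde\xi=(\xi,-\Lambda^{-1/2}\beta)$ is standard Gaussian. By the pathwise identity (1) of Appendix A, $\hat\beta-\beta=\sigma\,\mathrm{LAD}_w(\tilde\xi)$ almost surely. Theorem 1, applied to $\tilde X$, concludes. ∎

## 6 Conclusion

On worst-case labels, strategyproofness costs a factor $d+1$ [HPM+26]. We showed that in the Gaussian linear model it costs a factor $2$, and that random weights attain this factor on all feature matrices at once.

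Three questions remain. Our identities use Gaussian noise, and we do not know for which other noise laws a constant factor holds on all feature matrices. The deterministic weights of Theorem 1 come from averaging, so an explicit construction would be of interest. Finally, we have not determined the optimal risk for each individual feature matrix.

# Appendix

Appendices A to C prove Proposition 2 and Theorem 1. Appendix D proves Theorem 2 and Proposition 4. Appendix E proves Proposition 3.

## A The optimal residual has an explicit law

If the weighted absolute loss for the labels $\xi$ has a unique minimizer, then for all $\beta$ and $\sigma>0$,
$$\mathrm{LAD}_w(X\beta+\sigma\xi)=\beta+\sigma\,\mathrm{LAD}_w(\xi).\tag{1}$$
Lemma 1 shows that uniqueness holds almost surely. We therefore take $y=\xi$ in Appendices A to C. If $n=d$, the mechanism coincides with OLS and all leverages equal one, so Theorem 1 is immediate. Assume from now on that $m\triangleq n-d\ge1$.

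### A.1 Optimality conditions

Let $W\in\mathbb R^{n\times m}$ have orthonormal columns spanning $V^\perp$, so that $Q=WW^\top$. Let $g\triangleq W^\top\xi\sim\mathcal N(0,I_m)$. A vector $r$ has the form $\xi-Xb$ if and only if $W^\top r=g$. Hence the residual of the mechanism solves
$$\text{minimize }\ \sum_iw_i|r_i|\quad\text{subject to}\quad W^\top r=g.\tag{2}$$

Call $T\subseteq[n]$ *admissible* if $|T|=m$ and $W_T$ is invertible. For such a set, define a candidate residual $r\in\mathbb R^n$ and a candidate force $u\in\mathbb R^n$ by
$$r_T=W_T^{-\top}g,\qquad r_{T^c}=0,\qquad u=Wz,\qquad z=W_T^{-1}\big(w_j\,\mathrm{sgn}\,r_j\big)_{j\in T}.$$
In particular, $u_j=w_j\,\mathrm{sgn}\,r_j$ for $j\in T$. Let $\mathcal E_T$ be the event that $r_j\ne0$ for all $j\in T$ and $|u_i|<w_i$ for all $i\notin T$.

**Lemma 1.** *Almost surely, exactly one event $\mathcal E_T$ holds. On $\mathcal E_T$, the candidate residual is the unique solution of (2).*

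*Proof.* On $\mathcal E_T$, every feasible $r'$ satisfies
$$\sum_iw_i|r'_i|\ge\langle u,r'\rangle=\langle z,g\rangle=\langle u,r\rangle=\sum_iw_i|r_i| .$$
Equality forces $r'_{T^c}=0$, and hence $r'=r$. So $r$ is the unique solution. Its support is $T$, which shows that the events are disjoint.

Conversely, the polytope $\{z:|(Wz)_i|\le w_i\ \forall i\}$ is nonempty and bounded, so some vertex $z$ maximizes $\langle g,z\rangle$. Every vertex has the form $W_T^{-1}(s_jw_j)_{j\in T}$, with $T$ admissible and $s\in\{\pm1\}^T$. For each of the finitely many pairs $(T,s)$, this point is independent of $w_{T^c}$, which has a density. So almost surely no constraint outside $T$ is tight at $z$. Optimality of $z$ then gives $g=W_T^\top r_T$ with $s_jr_j\ge0$ for all $j\in T$. Almost surely no coordinate of any $W_T^{-\top}g$ vanishes. Thus $s_j=\mathrm{sgn}\,r_j$, and $\mathcal E_T$ holds. ∎

### A.2 Rayleigh weights make the forces Gaussian

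For $r,u\in\mathbb R^m$, define
$$\Phi(r,u)\triangleq\prod_{j=1}^m\phi(r_j,u_j),\qquad\phi(a,b)\triangleq|b|\,\mathbb 1[ab>0].$$
For a positive definite $A\in\mathbb R^{m\times m}$, let $\mathbb E_A$ denote expectation over independent vectors $r\sim\mathcal N(0,A^{-1})$ and $u\sim\mathcal N(0,A)$. Let
$$c_A\triangleq(2\pi)^{-m/2}\sqrt{\det A},$$
which is the density of $\mathcal N(0,A^{-1})$ at $0$.

**Lemma 2.** *Let $T$ be admissible and $A\triangleq Q_{TT}$. For every measurable $f$ of polynomial growth,*
$$\mathbb E\big[\mathbb 1_{\mathcal E_T}\,f(r_T,u_T)\big]=\frac{\det A}{c_A}\ \mathbb E_A[f\,\Phi].$$

*Proof.* Since $A=W_TW_T^\top$, the candidate $r_T=W_T^{-\top}g$ has law $\mathcal N(0,A^{-1})$. The Rayleigh density is $te^{-t^2/2}$. So, given $r_T$, the vector $u_T$ has density $\Phi(r_T,u_T)e^{-\|u_T\|_2^2/2}$. It determines $u$. Given $(r_T,u_T)$, the event $\mathcal E_T$ depends only on $w_{T^c}$ and has probability $e^{-\|u_{T^c}\|_2^2/2}$.

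Now $\|u\|_2^2=\|z\|_2^2=u_T^\top A^{-1}u_T$. The product of the two exponentials is therefore the density of $\mathcal N(0,A)$ at $u_T$, multiplied by $(2\pi)^{m/2}\sqrt{\det A}=\det A/c_A$. ∎

## B The Gaussian integrals have closed forms

**Lemma 3.** *For every positive definite $A\in\mathbb R^{m\times m}$:*

- *(a) $\mathbb E_A\big[\Phi\,e^{\rho\langle r,u\rangle}\big]=c_A(1-\rho)^{-m}$ for all $\rho\in(-1,0]$.*
- *(b) $\mathbb E_A[r_ir_j\Phi]=0$ for all $i\ne j$.*
- *(c) $\mathbb E_A[r_j^2\Phi]=c_A/A_{jj}$ for all $j$.*

For $|\rho|<1$, let $\gamma_\rho$ be the centered Gaussian density of a pair $(r,u)$ with $\mathrm{Cov}(r)=A^{-1}$, $\mathrm{Cov}(u)=A$ and $\mathbb E[ru^\top]=\rho I_m$. Explicitly,
$$\gamma_\rho(r,u)=\frac1{(2\pi)^m(1-\rho^2)^{m/2}}\exp\left(-\frac{r^\top Ar+u^\top A^{-1}u-2\rho\langle r,u\rangle}{2(1-\rho^2)}\right).$$
For $F\in\{\Phi,\ r_ir_j\Phi,\ r_j^2\Phi\}$, define $G_F(\rho)\triangleq\int F\gamma_\rho$. Note that $G_F(0)=\mathbb E_A[F]$.

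### B.1 The integrals vanish to high order at $\rho=-1$

Each $F$ is positively homogeneous in $(r,u)$. Its degree is $q=m$ for $F=\Phi$, and $q=m+2$ in the other two cases. Rescaling $(r,u)$ by $\sqrt{1-\rho^2}$ gives
$$G_F(\rho)=(1-\rho^2)^{(m+q)/2}\ \mathbb E_A\big[F\,e^{\rho\langle r,u\rangle}\big].\tag{3}$$
Wherever $F\ne0$, we have $\langle r,u\rangle>0$. For $\rho\le0$, the last expectation is thus at most $\mathbb E_A|F|$ in absolute value. As $\rho\downarrow-1$, we obtain
$$G_\Phi(\rho)=O\big((1+\rho)^m\big),\qquad G_{r_ir_j\Phi}(\rho)=O\big((1+\rho)^{m+1}\big),\tag{4}$$
where the second estimate includes the case $i=j$.

### B.2 The integrals are polynomials in $\rho$

Let $\mathcal L\triangleq\sum_j\partial_{r_j}\partial_{u_j}$. The Fourier transform of $\gamma_\rho$ at $(a,b)$ is
$$\exp\big(-\tfrac12a^\top A^{-1}a-\tfrac12b^\top Ab-\rho\langle a,b\rangle\big).$$
This yields $\partial_\rho\gamma_\rho=\mathcal L\gamma_\rho$, the identity of [Pla54, Pri58]. All derivatives of $\gamma_\rho$ have Gaussian decay, locally uniformly in $\rho$, and $F$ has polynomial growth. Hence, for every $k\ge0$,
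$$G_F^{(k)}(\rho)=\int F\,\mathcal L^k\gamma_\rho=\langle\mathcal L^kF,\gamma_\rho\rangle,\tag{5}$$
where $\mathcal L^kF$ is taken in the sense of tempered distributions.

Each $F$ is a tensor product of $m$ functions, one for each pair $(r_j,u_j)$. It is therefore enough to apply $L\triangleq\partial_a\partial_b$ to functions of two real variables. Almost everywhere, $\phi(a,b)=\frac12(|b|+b\,\mathrm{sgn}\,a)$. With $\delta_0$ the Dirac mass, we get the following table.

| $h$ | $Lh$ | $L^2h$ | $L^3h$ |
|---|---|---|---|
| $\phi=\frac12(\lvert b\rvert+b\,\mathrm{sgn}\,a)$ | $\delta_0(a)$ | $0$ | $0$ |
| $a\phi=\frac12(a\lvert b\rvert+b\lvert a\rvert)$ | $\frac12(\mathrm{sgn}\,b+\mathrm{sgn}\,a)$ | $0$ | $0$ |
| $a^2\phi=\frac12(a^2\lvert b\rvert+ba\lvert a\rvert)$ | $a\,\mathrm{sgn}\,b+\lvert a\rvert$ | $2\delta_0(b)$ | $0$ |

Expand the powers of $\mathcal L$ by the multinomial formula. In each of the following cases, at most one term survives:
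$$\begin{aligned}
\mathcal L^m\Phi&=m!\prod_l\delta_0(r_l),\\
\mathcal L^{m+1}(r_ir_j\Phi)&=0\qquad(i\ne j),\\
\mathcal L^{m+1}(r_j^2\Phi)&=(m+1)!\ \delta_0(u_j)\prod_{l\ne j}\delta_0(r_l).
\end{aligned}\tag{6}$$
All products here are tensor products in distinct variables.

### B.3 Proof of Lemma 3

*(a)* Pairing $\prod_l\delta_0(r_l)$ with $\gamma_\rho$ gives the marginal density of $r$ at $0$, which is $c_A$ for every $\rho$. By (5) and (6), $G_\Phi$ is a polynomial of degree $m$ with leading coefficient $c_A$. By (4), it has a root of order $m$ at $-1$. So $G_\Phi(\rho)=c_A(1+\rho)^m$. Substituting in (3) proves (a).

*(b)* For $i\ne j$, (5) and (6) show that $G_{r_ir_j\Phi}$ is a polynomial of degree at most $m$. By (4), it vanishes to order $m+1$ at $-1$. So it is zero.

*(c)* Pairing $\delta_0(u_j)\prod_{l\ne j}\delta_0(r_l)$ with $\gamma_\rho$ gives the joint density of $(u_j,r_{-j})$ at $0$. Since $\mathbb E[ru^\top]$ is diagonal, $u_j$ is independent of $r_{-j}$. The variance of $u_j$ is $A_{jj}$. By the cofactor formula, the covariance matrix of $r_{-j}$ has determinant $A_{jj}/\det A$. The density at $0$ is thus
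$$(2\pi)^{-m/2}\,A_{jj}^{-1/2}\,(A_{jj}/\det A)^{-1/2}=c_A/A_{jj}.$$
Hence $G_{r_j^2\Phi}$ is a polynomial of degree $m+1$ with this leading coefficient. By (4), it equals $(1+\rho)^{m+1}c_A/A_{jj}$. Taking $\rho=0$ proves (c). ∎

## C Proof of the upper bound (Theorem 1)

*Proof of Proposition 2.* On $\mathcal E_T$, we have $S=T^c$ and $\sum_iw_i|r_i|=\langle r_T,u_T\rangle\geq 0$. Lemmas 2 and 3(a) give, for $\rho\in(-1,0]$,
$$\mathbb E\big[\mathbb 1_{\mathcal E_T}\,e^{\rho\sum_iw_i|r_i|}\big]=\det(W_T)^2\,(1-\rho)^{-m}.$$
Thus $\mathbb P[\mathcal E_T]=\det(W_T)^2$. Moreover, given $\mathcal E_T$, the objective has the Laplace transform of $\mathrm{Gamma}(m,1)$ on an interval. This proves the second claim.

The matrix $[\,X(X^\top X)^{-1/2}\ \ W\,]$ is orthogonal, so its complementary minors agree up to sign. Hence $\det(W_T)^2=\det(X_{T^c})^2/\det(X^\top X)$ for every $T$ of size $m$. This proves the first claim.

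On $\mathcal E_T$, the residual vanishes outside $T$. Lemmas 2 and 3(b, c) give
$$\mathbb E[\mathbb 1_{\mathcal E_T}\,r_ir_j]=0\quad(i\ne j),\qquad\mathbb E[\mathbb 1_{\mathcal E_T}\,r_j^2]=\frac{\det(W_T)^2}{Q_{jj}}\quad(j\in T).$$
Let $W_j$ be the $j$-th row of $W$. By the Cauchy–Binet formula,
$$\sum_{T\ni j}\det(W_T)^2=\det(I_m)-\det(I_m-W_j^\top W_j)=Q_{jj}.$$
Summing over $T$ gives $\mathbb E[r_j^2]=1$ when $Q_{jj}=1-\ell_j>0$. When $Q_{jj}=0$, no admissible set contains $j$, so $r_j=0$. This proves the third claim. ∎

*Proof of Theorem 1.* Let $X^+\triangleq(X^\top X)^{-1}X^\top$. Since $X\hat\beta=\xi-r$, we have
$$\hat\beta=X^+\xi-X^+r .$$
By Lemma 1, $r$ is almost surely a function of $(g,w)$, and this function is odd in $g$. So $\mathbb E[r]=0$ and $\hat\beta$ is unbiased. Since $X^+W=0$, the Gaussian vector $X^+\xi$ is independent of $(g,w)$, and thus of $r$. Therefore
$$\mathrm{Cov}(\hat\beta)=(X^\top X)^{-1}+X^+\,\mathbb E[rr^\top]\,(X^+)^\top .$$
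By Proposition 2, $\mathbb E[rr^\top]\preceq I_n$, with equality if all leverages are below one. This proves the covariance claim for $\beta=0$ and $\sigma=1$, and (1) extends it to all $\beta$ and $\sigma$. Taking the trace against $X^\top X$ bounds the risk by $2d$.

Finally, by Fubini's theorem, almost every $w$ makes the minimizer unique for almost every $\xi$. For such a $w$, (1) gives $\mathrm{Risk}(\mathrm{LAD}_w)=\mathbb E_\xi\|X\,\mathrm{LAD}_w(\xi)\|_2^2$. The average of this quantity over $w$ is at most $2d$. So some such $w$ has risk at most $2d$. ∎

## D Proofs of the lower bounds

### D.1 A nearly flat prior

Rescale so that $\sigma=1$. Fix a mechanism of finite risk $R$, and write $f\triangleq XM(y,\omega)\in V$ for its predictions. For $\eta>0$, draw $\theta=X\beta$ with density proportional to $e^{-\eta\|\theta\|_2}$ on $V$. Then $\mathbb E\|f-\theta\|_2^2\le R$. Let $z\triangleq Py=\theta+P\xi$.

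**Lemma 4.** *The density $p$ of $z$ on $V$ satisfies $p(z+h)\le e^{\eta\|h\|_2}p(z)$ for all $z,h\in V$. Moreover,*
$$\big|\mathbb E\langle f-z,P\xi\rangle\big|\le\eta\,(\sqrt R+\sqrt d).$$

*Proof.* The prior density satisfies the first inequality, and convolution with a Gaussian preserves it. Differentiating this convolution gives $\mathbb E[P\xi\mid z]=-\nabla\ln p(z)$, which has norm at most $\eta$. The pair $(Qy,\omega)$ is independent of $(\theta,P\xi)$, so $\mathbb E[P\xi\mid y,\omega]=\mathbb E[P\xi\mid z]$. Finally, $f-z$ is a function of $(y,\omega)$, and $\mathbb E\|f-z\|_2\le\sqrt R+\sqrt d$. ∎

### D.2 The factor two is necessary (Theorem 2)

*Proof.* Let $N\triangleq d+1$. Choose the first $N$ rows of $X$ so that their column space is $\{v\in\mathbb R^N:\sum_iv_i=0\}$, and let all other rows be zero. The labels of the other agents are pure noise. We absorb them in the seed, which preserves Definition 2. So we may assume that $n=N$.

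Write $y=z+\frac sN\mathbf 1$, where $s\triangleq\sum_iy_i\sim\mathcal N(0,N)$ is independent of $z$. The residual $r(y)\triangleq y-f$ always satisfies $\sum_ir_i(y)=\sum_iy_i$. Define
$$F(t)\triangleq\mathbb E_{z,\omega}\big\|r\big(z+\tfrac tN\mathbf 1\big)\big\|_2^2\in[0,\infty].$$

Definition 2 reads
$$\mathbb E_\omega\,r_i(y)^2\le\mathbb E_\omega\big(r_i(y+\delta e_i)-\delta\big)^2 .$$
If $y=z+\frac tN\mathbf 1$, then $y+\delta e_i=(z+\delta Pe_i)+\frac{t+\delta}N\mathbf 1$. By Lemma 4, the density of $z+\delta Pe_i$ is at most $e^{\eta|\delta|}p$. Averaging over $z$ and summing over $i$ gives
$$\begin{aligned}
F(t)&\le e^{\eta|\delta|}\ \mathbb E_{z,\omega}\sum_i\Big(r_i\big(z+\tfrac{t+\delta}N\mathbf 1\big)-\delta\Big)^2\\
&=e^{\eta|\delta|}\big(F(t+\delta)-2\delta(t+\delta)+N\delta^2\big).
\end{aligned}$$
In particular, for every integer $k\ge1$,
$$F(k\delta)\ge e^{-\eta|\delta|}F((k-1)\delta)+2k\delta^2-N\delta^2 .$$
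Take $\delta=t/K$ and iterate from $F(0)\ge0$. This gives $F(t)\ge e^{-\eta|t|}t^2-Nt^2/K$. Letting $K\to\infty$, we obtain $F(t)\ge e^{-\eta|t|}t^2$.

Since $\|r\|_2^2=\|f-z\|_2^2+s^2/N$, it follows that
$$\mathbb E\|f-z\|_2^2\ge\mathbb E\big[s^2e^{-\eta|s|}\big]-1 .$$
Now expand $f-\theta=(f-z)+P\xi$ and apply Lemma 4:
$$R\ge\mathbb E\big[s^2e^{-\eta|s|}\big]-1+d-2\eta(\sqrt R+\sqrt d).$$
As $\eta\to0$, the right-hand side tends to $N-1+d=2d$. ∎

### D.3 Small leverages still cost $\pi/2$ (Proposition 4)

*Proof.* Fix the seed and the reports of all agents but $i$. The prediction of agent $i$ is then the projection of her report on an interval, as in [Mou80, CPPS18]. Indeed, if her label lies between two attainable predictions, she must receive it exactly, since otherwise some single-peaked preference would favor the attainable prediction on the other side. If it does not, she must receive the nearest attainable prediction.

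Use the prior of Section D.1, and let $v\triangleq f-\theta\in V$. Given $(\theta,\omega,\xi_{-i})$, the coordinate $v_i$ is the projection of $\xi_i$ on an interval. Let $S$ be the set of agents for whom $\xi_i$ lies in the interior of that interval. Integration by parts in $\xi_i$ gives
$$\mathbb E[v_i\xi_i]=\mathbb P[i\in S],\qquad\mathbb E[v_i\,\mathrm{sgn}\,\xi_i]=\mathbb E\big[\mathbb 1[i\in S]\,\mu(|\xi_i|)\big],$$
where $\mu(t)\triangleq e^{t^2/2}\int_t^\infty e^{-a^2/2}da$. Since $\mu(0)=\sqrt{\pi/2}$ and $\mu'(t)=t\mu(t)-1\ge-1$ for $t\geq0$, we have $\mu(t)\ge\sqrt{\pi/2}-t$.

By the first identity and Lemma 4,
$$\mathbb E|S|=\mathbb E\langle v,P\xi\rangle\ge d-\eta(\sqrt R+\sqrt d).$$
For $i\in S$, we have $\xi_i=v_i$, so $|\xi_i|\le\sqrt\ell\,\|v\|_2$. Moreover, $\xi_S$ lies in the column space of $X_S$, which almost surely forces $|S|\le d$. Since $\mathbb E\|P\,\mathrm{sgn}\,\xi\|_2^2=d$, the Cauchy–Schwarz inequality and the second identity give
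$$\sqrt{Rd}\ \ge\ \mathbb E\langle v,\mathrm{sgn}\,\xi\rangle\ \ge\ \sqrt{\pi/2}\ \mathbb E|S|-d\sqrt{\ell R}.$$
Let $\eta\to0$ and solve for $R$. ∎

## E Unit weights can lose a logarithmic factor (Proposition 3)

The construction gives each sign pattern of $k$ Gaussian variables its own agent. LAD saves a small amount of loss by putting a very large residual on the agent of the realized pattern, or of its opposite.

### E.1 The feature matrix

Let $k$ be a large odd multiple of $3$, and let $K\triangleq25^k$. We assign to each agent $i$ a function $h_i:\{\pm1\}^k\to\mathbb R$. The columns of $X$ are any basis of
$$V\triangleq\Big\{v\in\mathbb R^n:\sum_iv_ih_i=0\Big\}.$$
With $\sigma=1$, any LAD residual then minimizes $\|r\|_1$ subject to
$$\sum_ir_ih_i=\sum_i\xi_ih_i.\tag{7}$$

For $\tau,\zeta\in\{\pm1\}^k$ and $B\subseteq[k]$, let $a_{\tau,B}(\zeta)\triangleq\frac1{|B|}\sum_{j\in B}\tau_j\zeta_j$ and $a_\tau\triangleq a_{\tau,[k]}$. Let $\varepsilon\triangleq2/k^2$ and $\lambda\triangleq1+1/k-\varepsilon\geq1$. There are three kinds of agents:

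1. For each $j\in[k]$, there are $K$ agents with the function $\zeta\mapsto\zeta_j$.
2. For each $\tau$ and each $B$ of size $2k/3$, one agent has $h_{\tau,B}\triangleq(4a_{\tau,B}-\mathrm{sgn}\,a_\tau)/3$.
3. For each $\tau$, one agent has $h_\tau\triangleq(\mathrm{sgn}\,a_\tau+a_\tau/k)/\lambda$.

There are at most $4^k$ agents of the last two kinds. Thus $kK\le n\le2kK$ and $n-2^k\le d\le n$.

If $a_\tau<0$, then $a_{\tau,B}\le1/2$. Hence $h_{\tau,B}\le1$ everywhere, and $|h_{\tau,B}|\le1$ because this function is odd. For $\zeta\ne\pm\tau$, we have $|a_\tau(\zeta)|\le1-2/k$, so $|h_\tau(\zeta)|\le1$. Finally, $|h_\tau(\pm\tau)|\le1+\varepsilon$.

### E.2 One residual is large

*Proof of Proposition 3.* The agents of the first kind contribute $\sqrt K\sum_jg_j\zeta_j$ to the right-hand side of (7), where $g\sim\mathcal N(0,I_k)$. Let $Z$ be the sum of $|\xi_i|$ over the other agents. Consider the event on which

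- at least $2k/3$ indices satisfy $|g_j|\ge1/10$,
- all indices satisfy $|g_j|\ge1/(70k)$,
- $Z\le5\cdot4^k$.

Since $\mathbb P[|g_j|<t]\le0.8\,t$, Markov's inequality bounds the three failure probabilities by $0.24$, $0.02$ and $0.2$. So the event has probability at least $1/2$. On it, let $\tau\triangleq\mathrm{sgn}\,g$, and let $B$ consist of $2k/3$ indices with $|g_j|\ge1/10$.

Set $\nu\triangleq k\sqrt K/70$. By construction,
$$\nu\,(4a_{\tau,B}+a_\tau/k)=3\nu\,h_{\tau,B}+\lambda\nu\,h_\tau .$$
The left-hand side is a linear form in $\zeta$. Its $j$-th coefficient has the sign of $g_j$ and absolute value at most $\sqrt K|g_j|$. These absolute values sum to $\nu(4+1/k)$, whereas the two coefficients on the right sum to $\nu(4+1/k-\varepsilon)$. Representing this part of $\sqrt K\sum_jg_j\zeta_j$ by the right-hand side gives a feasible solution of (7). Therefore every optimal $r$ satisfies
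$$\|r\|_1\le\sqrt K\|g\|_1-\nu\varepsilon+Z .$$

Let $r_\tau$ and $r_{-\tau}$ be the residuals of the agents with functions $h_\tau$ and $h_{-\tau}$. Evaluating (7) at $\zeta=\tau$ gives
$$\sqrt K\|g\|_1-2Z\le\|r\|_1+\varepsilon\big(|r_\tau|+|r_{-\tau}|\big).$$
Combining the last two inequalities, for large $k$,
$$|r_\tau|+|r_{-\tau}|\ge\nu-3Z/\varepsilon\ge\nu/2,$$
because $\nu=k5^k/70$ and $3Z/\varepsilon\le7.5\,k^24^k$.

Hence $\mathbb E\|r\|_2^2\ge\nu^2/16=\Omega(kn)$. The prediction error is $\xi-r$, and $\|\xi-r\|_2^2\ge\frac12\|r\|_2^2-\|\xi\|_2^2$. So the risk is $\Omega(kn)$ for large $k$. Since $d\le n$ and $\ln n=O(k)$, this is $\Omega(d\ln d)$. ∎
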